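# The Completion Time of Ring AllReduce with Exponential Delays: Exact Distribution and Gumbel Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Ring AllReduce operation ends when its last worker has finished. Fazel, Burchard, and Liebeherr modeled the operation as a stochastic Petri net with independent exponential delays. For $N$ identical workers they found fluctuations of order $N^{1/3}$ in the finishing time of a single worker, and they gave a heuristic for the completion time of the whole ring. In the same model, we determine the distribution of the completion time exactly, for every $N$ and arbitrary worker rates, as a coefficient of an $N\times N$ determinant. For identical workers of rate one the determinant factors. We use this to prove that the completion time equals $4N+N^{1/3}(\log N)^{2/3}$, plus an explicit smaller term, plus Gumbel fluctuations on the scale $2(N/\log N)^{1/3}$, with convergence of all moments. We also show that the first of these workers finishes at time $4N-(1+o(1))(32N\log N)^{1/3}$, in probability. Both results correct the previously proposed deviations of order $N^{1/3}\log N$. Finally, a single straggler with a fixed slowdown factor leaves the Gumbel limit unchanged if the factor is below two, and otherwise causes fluctuations of order $N^{1/2}$.

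## I. Introduction

Data-parallel training alternates between local computation and an exchange of gradients. The exchange is often done with Ring AllReduce [1], in which $N$ workers pass chunks of data around a logical ring in $2(N-1)$ steps. A worker cannot begin a step before its predecessor has delivered the previous chunk, so a random delay at one worker spreads to the others. Training is held up until the time $T_{\rm RAR}$ at which the last worker finishes.

Fazel, Burchard, and Liebeherr [2] studied this effect with a stochastic Petri net (SPN) whose delays are independent and exponential. For identical workers of rate one, they showed that about half of the workers are idle in the steady state. From a coupling with the totally asymmetric simple exclusion process (TASEP), they deduced that a fixed worker finishes at time $4N$, up to fluctuations of order $N^{1/3}$.

For $T_{\rm RAR}$, and for the time $T_{\text{wind-down}}$ at which the first worker finishes, their analysis is heuristic. They propose deviations from $4N$ of the form $N^{1/3}(C\log N+\xi)$, where $C\neq0$ and the law of $\xi$ does not depend on $N$. They also point out that the state space is too large for a direct solution of the Markov chain. This leaves a basic question open: what is the distribution of the completion time?

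In this paper we answer the question for the model of [2]. We first give an exact formula for $\mathsf P(T_{\rm RAR}\le t)$ that holds for every $N$ and arbitrary rates, and that can be evaluated with polynomially many operations. For identical workers of rate one, the formula yields

$$
T_{\rm RAR}=4N+N^{1/3}(\log N)^{2/3}+\Big(\frac{N}{\log N}\Big)^{1/3}\Big(\tfrac13\log\log N-\log(8\pi)+2\,\mathcal G_N\Big),\tag{1}
$$

where $\mathcal G_N$ converges to a standard Gumbel variable, in distribution and in all moments. A corresponding limit holds if the number of steps is anywhere between $N^{\varepsilon}$ and $N^{3/2-\varepsilon}$. For identical workers of rate one we also prove that

$$
\frac{4N-T_{\text{wind-down}}}{(32N\log N)^{1/3}}\longrightarrow1\quad\text{in probability.}\tag{2}
$$

Thus the two logarithmic corrections have exponents $2/3$ and $1/3$ instead of $1$. Moreover, the ring as a whole fluctuates less than a single worker does. Lastly, we find the limit law of $T_{\rm RAR}$ when one worker is slower than the others by a fixed factor. The law changes at the factor two.

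Sec. II recalls the model and reviews earlier results. Sec. III derives the exact distribution, and Sec. IV its asymptotics. Sec. V treats the wind-down phase and the straggler, and Sec. VI concludes.

## II. Background and Related Work

### A. The SPN Model

There are $N\ge2$ workers. We index them by the integers and extend all quantities with period $N$. Each worker performs $m\geq1$ steps. Ring AllReduce has $m=2(N-1)$. In Secs. III and IV we allow other values, which describe, for example, several operations run back to back. Throughout, $n=m-1$.

The state is the vector $a=(a_i)$, where $a_i\in\{0,\dots,m\}$ is the number of steps that Worker$_i$ has left. The number of chunks available to Worker$_i$ is

$$b_i=1+a_i-a_{i-1}\ \ge 0 .$$

These are the markings of the places $A_i$ and $B_i$ in [2]. Worker$_i$ is *enabled* if $a_i\ge1$ and $b_i\ge1$. An enabled worker fires at rate $\mu_i>0$, which changes $a$ to $a-e_i$. The chain starts at $a\equiv m$ and is absorbed in $a\equiv0$ at time $T_{\rm RAR}$.

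Equivalently [2, Lemma 4], the time $\tau_{i,r}$ of the $r$-th firing of Worker$_i$ satisfies

$$\tau_{i,0}=0,\qquad \tau_{i,r}=\max\{\tau_{i,r-1},\tau_{i-1,r-1}\}+S_{i,r},\tag{3}$$

where the delays $S_{i,r}$, $1\le i\le N$, $1\le r\le m$, are independent and exponential with rate $\mu_i$. Then $T_{\rm RAR}=\max_i\tau_{i,m}$ and $T_{\text{wind-down}}=\min_i\tau_{i,m}$. We call the workers *homogeneous* if $\mu_i=1$ for all $i$. Any other common rate amounts to a change of the time unit.

### B. Exact Formulas and Extremes for TASEP

Schütz [3] expressed the transition probabilities of TASEP as determinants. Priezzhev [4] and Baik and Liu [5] did so on a ring. Particle-dependent rates were treated by Rákos and Schütz [6] on the line, and by Poghosyan and Priezzhev [7] on a ring in discrete time. Johansson [8] obtained related determinants for last passage times in the plane. Our proof of Proposition 1 uses the method of [3], [5], [6]: a determinant solves the equations of free particles, and the terms that violate the constraints cancel. We apply the method to the absorption time, which avoids a sum over final states.

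Baik and Liu [9] proved that, well before the relaxation time, the flat TASEP on a ring converges locally to the Airy$_1$ process. The extremes of this process over long intervals are known to first order, from work of Pu [10] for the maximum and of Basu and Bhattacharjee [11] for both extremes. Ferrari and Liu [12] computed the exponential rate at which the probability of staying below a high level decays. Our function $\kappa$ in Sec. IV is a finite-$m$ analogue of their series. Prolhac [13] observed that this series resembles a large deviation function for TASEP on a ring with flat initial and final states.

The result closest to Eq. (1) is the Gumbel limit of Chen and Pu [14] for the maximum of the Airy$_1$ process. They note that it can also be extracted from [12]. Our constants agree with theirs under a formal change of variables. However, convergence to the Airy$_1$ process controls only windows of $O(N^{2/3})$ workers, with errors $o(N^{1/3})$. The ring contains about $N^{1/3}$ such windows, and the fluctuations in Eq. (1) are themselves $o(N^{1/3})$. Hence these results imply neither Eq. (1) nor Eq. (2), and we do not use them.

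Our proof of Eq. (2) follows the scheme of [11] and relies on the sharp tail estimates of Baslingker, Basu, Bhattacharjee, and Krishnapur [15]. The critical rate $1/2$ for a slow particle is known for TASEP on the line from Borodin, Ferrari, and Sasamoto [16].

## III. Exact Distribution of the Completion Time

### A. Heterogeneous Workers

For integers $i,j,k$, define

$$
Q_{i,j}(v)=\begin{cases}\prod_{l=j}^{i}(v-\mu_l)^{-1},& j\le i,\\[2pt] \prod_{l=i+1}^{j-1}(v-\mu_l),& j>i,\end{cases}
\qquad
F_{i,j}(k,t)=\frac1{2\pi\mathrm i}\oint e^{tv}\,v^{\,j-i-k}\,Q_{i,j}(v)\,dv .
$$

The contour is a positively oriented circle around $0$ and all $\mu_l$. Note that $F_{i+N,j+N}=F_{i,j}$.

**Lemma 1.** *The functions $F_{i,j}$ have the following properties.*

*(a) $\partial_tF_{i,j}(k,t)=F_{i,j}(k-1,t)$.*

*(b) $F_{i,j}(k-1,t)-\mu_iF_{i,j}(k,t)=F_{i-1,j}(k+1,t)$.*

*(c) $F_{i,j}(k,t)=0$ if $j\ge i+\max\{k,1\}$.*

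*(d) $F_{i,j}(k,0)=0$ if $2(j-i)<k$, and $F_{i,i}(0,0)=1$.*

*Proof.* Part (a) follows by differentiating under the integral, and (b) follows from $(v-\mu_i)Q_{i,j}=Q_{i-1,j}$. In (c) the integrand is entire. In (d) the integrand is a rational function asymptotic to $v^{2(j-i)-k-1}$ at infinity. ∎

We write $[z^0]$ for the constant term of a Laurent series.

**Proposition 1** (Completion Time under Arbitrary Rates). *For all $N\ge2$, $m\ge1$, $\mu_1,\dots,\mu_N>0$, and $t\ge0$,*

$$
\mathsf P(T_{\rm RAR}\le t)=\Big(\prod_{i=1}^N\mu_i^{m}e^{-\mu_it}\Big)\,[z^0]\det\Big[\sum_{k\in\mathbb Z}F_{i,j+kN}(m,t)\,z^{\,i-j-kN}\Big]_{i,j=1}^N .\tag{4}
$$

By Lemma 1(c), the entries contain no power of $z$ below $z^{-n}$. They may therefore be truncated above $z^{(N-1)n}$. Each coefficient is a finite sum of residues. Consequently, Eq. (4) can be evaluated with a number of arithmetic operations and exponentials that is polynomial in $N$ and $m$.

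*Proof.* Let $\Sigma$ be the set of bijections $\sigma:\mathbb Z\to\mathbb Z$ with

$$\sigma(i+N)=\sigma(i)+N,\qquad \sum_{i=1}^N(\sigma(i)-i)=0 .$$

Let $\operatorname{sgn}\sigma$ be the sign of the induced permutation modulo $N$. For any $N$-periodic integer vector $a$, set

$$
U(a,t)=\Big(\prod_{i=1}^N\mu_i^{a_i}e^{-\mu_it}\Big)\sum_{\sigma\in\Sigma}\operatorname{sgn}\sigma\prod_{i=1}^NF_{i,\sigma(i)}(a_i,t).\tag{5}
$$

The sum is finite by Lemma 1(c). By periodicity, the products may be taken over any $N$ consecutive indices. Expanding the determinant shows that the right side of Eq. (4) is $U(a,t)$ at $a\equiv m$.

The probability of absorption by time $t$, as a function of the initial state $a$, is the unique solution of the finite linear system

$$
\partial_tu(a,t)=\sum_{i\text{ enabled}}\mu_i\big(u(a-e_i,t)-u(a,t)\big),\qquad u(a,0)=\mathbf 1\{a\equiv0\}.\tag{6}
$$

We verify that $U$ solves this system.

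1) *The time derivative.* By Lemma 1(a), $\partial_tU=\sum_{i=1}^NU_i$, where $U_i=\mu_i(U(a-e_i,t)-U(a,t))$. By Lemma 1(b), $U_i$ is obtained from Eq. (5) by replacing the factor $F_{i,\sigma(i)}(a_i,t)$ with $F_{i-1,\sigma(i)}(a_i+1,t)$. We must show that $U_i=0$ when Worker$_i$ is not enabled.

2) *A blocked worker.* If $b_i=0$, then $a_i+1=a_{i-1}$. The factors with indices $i-1$ and $i$ in $U_i$ are

$$F_{i-1,\sigma(i-1)}(a_{i-1},t)\,F_{i-1,\sigma(i)}(a_{i-1},t).$$

Exchanging the values $\sigma(i-1)$ and $\sigma(i)$, in every period, is an involution of $\Sigma$. It reverses the sign and preserves the product. Hence $U_i=0$.

3) *A finished worker.* Suppose $a_i=0$. Since all $b_j\ge0$, we have $a_{i-l}\le l$ for $l\ge1$. By Lemma 1(c), the factor with index $i-l$, where $1\le l<N$, vanishes if $\sigma(i-l)\ge i$. The replaced factor $F_{i-1,\sigma(i)}(1,t)$ vanishes if $\sigma(i)\ge i$.

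A nonzero term therefore requires that the $N$ distinct integers $\sigma(i),\dots,\sigma(i-N+1)$ are all at most $i-1$. Their sum is then smaller than $i+(i-1)+\dots+(i-N+1)$, which contradicts $\sigma\in\Sigma$. Hence $U_i=0$.

4) *The initial value.* By Lemma 1(d), a nonzero term at $t=0$ requires $2(\sigma(i)-i)\ge a_i\ge0$ for all $i$. Summing over a period forces $a\equiv0$ and $\sigma=\mathrm{id}$. This term equals one. ∎

### B. Homogeneous Workers

For homogeneous workers the matrix in Eq. (4) is circulant. Let $\omega=e^{2\pi\mathrm i/N}$ and

$$
\lambda(\zeta)=\frac{e^{-t/2}}{s}\left[\Big(\frac2{1+s}\Big)^ne^{ts/2}-\Big(\frac2{1-s}\Big)^ne^{-ts/2}\right],\qquad s=\sqrt{1+4\zeta}.
$$

This expression is even in $s$, and it defines an analytic function of $\zeta\ne0$.

**Proposition 2** (Product Formula). *For homogeneous workers, all $N\geq2$, $m\geq1$, $t\geq0$, and any radius $r>0$,*

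$$
\mathsf P(T_{\rm RAR}\le t)=\frac1{2\pi\mathrm i}\oint_{|z|=r}\ \prod_{l=0}^{N-1}\lambda(\omega^lz)\,\frac{dz}z.\tag{7}
$$

*Proof.* The substitution $v=1+w$ gives $e^{-t}F_{i,j}(m,t)=c_{i-j}$, where

$$c_k=\frac1{2\pi\mathrm i}\oint e^{tw}\,w^{-k-1}(1+w)^{-k-m}\,dw .$$

These coefficients vanish for $k<-n$. On a contour so large that $|w(1+w)|>|\zeta|$, summing the geometric series yields

$$
\sum_{k\ge-n}c_k\zeta^k=\frac{\zeta^{-n}}{2\pi\mathrm i}\oint\frac{w^ne^{tw}}{w(1+w)-\zeta}\,dw=\lambda(\zeta).
$$

In the last step we took the residues at $w_\pm=(-1\pm s)/2$ and used $w_\pm/\zeta=2/(1\pm s)$.

After multiplication by $e^{-t}$, the $(i,j)$ entry in Eq. (4) is the sum of $c_kz^k$ over $k\equiv i-j \pmod N$. This circulant matrix has the eigenvalues $\lambda(\omega^lz)$, $0\le l<N$. ∎

For example, for $N=m=2$ the formula gives $1+(4-4t)e^{-t}-(5+2t)e^{-2t}$. This agrees with a direct computation from $T_{\rm RAR}=\max_iS_{i,1}+\max_iS_{i,2}$.

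## IV. Completion Times in Large Rings

In this section the workers are homogeneous and $m\ge2$. For $t>2n$, put

$$
\rho=\frac{2n}t,\qquad s_0=\sqrt{1-\rho},\qquad \Phi(t)=ts_0-2n\operatorname{artanh}s_0=2n\sum_{k\ge1}\frac{2k}{2k+1}s_0^{2k+1}.\tag{8}
$$

Then $\Phi'(t)=s_0$, so $\Phi$ is increasing and convex. Also, $\Phi\ge\frac43ns_0^3$. We write $c$ and $C$ for positive constants whose values may change from line to line.

### A. An Approximation with an Explicit Error

For $0<|\zeta|<1/4$, take the root $s$ with $\operatorname{Re}s>0$. Then $\lambda=h\,(1-g)$, where

$$
h=\frac{e^{t(s-1)/2}}{s}\Big(\frac2{1+s}\Big)^n,\qquad g=\Big(\frac{1+s}{1-s}\Big)^ne^{-ts}.
$$

We first bound $g$.

**Lemma 2.** *On a circle $\zeta=-re^{\mathrm i\theta}$ with $0<r<1/4$,*

$$
\partial_\theta\log g=\frac{\mathrm it}2\Big(\frac{s_0^2}s-s\Big),\qquad \partial_\theta\log|g|=\frac t2\Big(1+\frac{s_0^2}{|s|^2}\Big)\operatorname{Im}s.\tag{9}
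$$

*Moreover, $g(-\rho/4)=e^{-\Phi}$, and $|g|\le e^{-\Phi/2}$ on the annulus $\rho\le4|\zeta|\le\rho^{1/3}$.*

*Proof.* Eq. (9) follows from $\zeta\,ds/d\zeta=(s^2-1)/(2s)$ and $ts_0^2=t-2n$. Since $\operatorname{Im}s$ has the sign of $-\sin\theta$, the maximum of $|g|$ on the circle is attained at $\theta=0$.

There $s\in(0,1)$ and $\log g=2n\operatorname{artanh}s-ts$. This function of $s$ is convex, vanishes at $0$, and equals $-\Phi$ at $s_0$. It is therefore at most $-\Phi s/s_0$ on $[0,s_0]$. On the negative real segment of the annulus we have $s_0^2\ge s^2\ge1-\rho^{1/3}\ge s_0^2/3$, which gives the bound. ∎

Let $L_k$ be the Laguerre polynomials, with generating function $\sum_kL_k(x)q^k=(1-q)^{-1}e^{-xq/(1-q)}$. Define

$$
\kappa(t)=\sum_{k\ge1}\frac{(-1)^{kn}}k\,e^{-kt}\big(L_{kn}(2kt)+L_{kn-1}(2kt)\big).
$$

This function depends on the number of steps, but not on the number of workers.

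**Proposition 3** (Distribution Function at Finite Size). *For homogeneous workers, $N,m\ge2$, and every $t>2n$ with $\Phi(t)\ge1$,*

$$
\big|e^{N\kappa(t)}\,\mathsf P(T_{\rm RAR}\le t)-1\big|\le e^{\delta(t)}-1,\qquad\text{where}\quad \delta(t)=\frac{2N+t}{(t/2n)^{N/3}-1}.\tag{10}
$$

*Proof.* We use Eq. (7) on the circle $4|z|=\rho^{2/3}$. Summing a Laurent series over the points $\omega^lz$ removes all powers not divisible by $N$ and multiplies the others by $N$.

1) *The factor $h$.* The function $\log h=\sum_{j\ge1}h_j\zeta^j$ is analytic for $|\zeta|<1/4$ and vanishes at $0$. We have

$$\zeta\frac{d}{d\zeta}\log h=-\frac{n+1}2+\frac1{2s^2}+\frac{ts}4-\frac{t-2n}{4s}.$$

The $j$-th Taylor coefficients of $s^{-2}$, $s$, and $s^{-1}$ are at most $4^j$ in absolute value. Hence $j|h_j|\le t\,4^j$, and

$$\Big|\sum_l\log h(\omega^lz)\Big|\le t\sum_{k\ge1}\rho^{2kN/3}.$$

2) *The factor $1-g$.* By Lemma 2, $f=\log(1-g)=\sum_{j\in\mathbb Z}f_j\zeta^j$ is analytic on the annulus, and there $|f|\le-\log(1-e^{-1/2})<1$. Cauchy's estimates on the two boundary circles give $|f_jz^j|\le\rho^{|j|/3}$. Hence

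$$\Big|\sum_lf(\omega^lz)-Nf_0\Big|\le2N\sum_{k\ge1}\rho^{kN/3}.$$

3) *The constant term.* We have $-f_0=\sum_{k\ge1}k^{-1}[\zeta^0]g^k$. The only pole of $g$ in $|\zeta|<1/4$ is at $0$. Near $0$, substitute $\zeta=q/(1-q)^2$. Then

$$s=\frac{1+q}{1-q},\qquad g=(-q)^{-n}e^{-t}e^{-2tq/(1-q)},\qquad\frac{d\zeta}\zeta=\frac{1+q}{1-q}\,\frac{dq}q.$$

The generating function of the Laguerre polynomials now shows that $-f_0=\kappa(t)$.

Together, the three steps give $\prod_l\lambda(\omega^lz)=e^{-N\kappa(t)+E(z)}$ with $|E(z)|\le\delta(t)$. Averaging over the circle proves the claim. ∎

### B. The Gumbel Limit

It remains to estimate $\kappa$.

**Lemma 3.** *Let $M=ns_0^3$. If $M\ge1$, then $|\kappa(t)|\le C\sqrt{s_0/n}\,e^{-\Phi(t)}$ with an absolute constant $C$. As $M\to\infty$, uniformly in $n$ and $t$,*

$$\kappa(t)=(1+o(1))\sqrt{\frac{s_0}{2\pi n}}\;e^{-\Phi(t)}.$$

*Proof.* By the preceding proof, $\kappa$ is the average of $-\log(1-g)$ over the circle $\zeta=-\frac\rho4e^{\mathrm i\theta}$, $|\theta|\le\pi$. On this circle $|g|\le e^{-\Phi}\le e^{-4M/3}$, so $-\log(1-g)=g\,(1+O(e^{-\Phi}))$.

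Substitute $\theta=x\sqrt{s_0/n}=xs_0^2/\sqrt M$. Since $s^2=1-\rho e^{\mathrm i\theta}$, we have $|s^2-s_0^2|\le|\theta|$, and Eq. (9) becomes

$$\partial_\theta\log g=\mathrm in\,(e^{\mathrm i\theta}-1)/s .$$

As $M\to\infty$ with $x$ bounded, $\theta\to0$ and $s/s_0\to1$. Therefore $e^{\Phi}g\to e^{-x^2/2}$.

For $0\le\theta\le\pi$, Eq. (9) also gives

$$
-\partial_\theta\log|g|\ \ge\ \frac t2|\operatorname{Im}s|\ =\ \frac{n\sin\theta}{2\operatorname{Re}s}\ \ge\ \frac{n\sin\theta}{2\sqrt{s_0^2+\theta}} .
$$

We integrate, and use $1-\cos\theta\ge2\theta^2/\pi^2$ and the symmetry of $|g|$ in $\theta$. For $M\geq1$ this yields

$$e^{\Phi}|g|\le\exp\Big(-\frac{x^2}{\pi^2\sqrt{1+|x|}}\Big).$$

The right side is integrable, which proves the upper bound. The asymptotic formula follows by dominated convergence. ∎

**Proposition 4** (Gumbel Limit). *Fix $\varepsilon>0$. Consider homogeneous workers with $N^\varepsilon\le m\le N^{3/2-\varepsilon}$. Set $\Lambda=\log(Nm^{-2/3})$ and*

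$$
u_N=\Lambda+\frac16\log\frac{3\Lambda}4-\frac12\log(2\pi),\qquad
\alpha_N=\Big(\frac{4m}{3\Lambda}\Big)^{1/3},\qquad
\beta_N=2m+\Big(\frac{9m}2\Big)^{1/3}u_N^{2/3}.
$$

*Then, for every real $x$,*

$$\lim_{N\to\infty}\mathsf P\Big(\frac{T_{\rm RAR}-\beta_N}{\alpha_N}\le x\Big)=\exp(-e^{-x}),$$

*and all moments of $(T_{\rm RAR}-\beta_N)/\alpha_N$ converge to those of this distribution.*

*Proof.* Constants may depend on $\varepsilon$. Both $\Lambda$ and $u_N$ are of order $\log N$. Let $\Psi:[0,\infty)\to[2n,\infty)$ be the inverse of $\Phi$. It is concave, and $\Psi'=1/s_0$.

1) *Change of variable.* Let $t=\Psi(u)$ with $1\le u\le\log^2N$. By Eq. (8),

$$
s_0=\Big(\frac{3u}{4n}\Big)^{1/3}\big(1+O(N^{-c})\big),\qquad \Psi(u)-2n=\Big(\frac{9n}2\Big)^{1/3}u^{2/3}\big(1+O(N^{-c})\big).\tag{11}
$$

In particular, $\Psi(u_N+x)=\beta_N+\alpha_N(x+o(1))$ for fixed $x$, and $\Psi'(u_N)/\alpha_N\to1$. Furthermore,

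$$N\sqrt{\frac{s_0}{2\pi n}}\,e^{-u}=(1+o(1))\Big(\frac u\Lambda\Big)^{1/6}e^{u_N-u}.\tag{12}$$

Since $s_0\le(3u/4n)^{1/3}$ always holds, the right side of Eq. (12) is an upper bound for the left side for all $u\ge1$.

2) *Convergence in distribution.* Whenever $\Phi(t)\ge1$, we have $s_0\ge cn^{-1/3}$, and hence $Ns_0^2\ge cN^{2\varepsilon/3}$. Since $t/2n\ge e^{s_0^2}$, for each fixed $p\geq1$ and large $N$,

$$(t/2n)^{N/3}\ge(t/2n)^{p+1}\exp(cN^{2\varepsilon/3}).$$

It follows that $\delta(t)\le t^{-p}e^{-N^c}$, uniformly in these $t$. Proposition 3, Lemma 3, and Eq. (12) now give

$$\mathsf P\big(T_{\rm RAR}\le\Psi(u_N+x)\big)\longrightarrow\exp(-e^{-x}).$$

3) *The upper tail.* For the moments, it suffices to bound all moments of $Y=(T_{\rm RAR}-\Psi(u_N))/\Psi'(u_N)$ uniformly in $N$. For $x\ge0$, put $t_x=\Psi(u_N)+x\Psi'(u_N)$. Then $t_x\ge1+x$, and $\Phi(t_x)\ge u_N+x$ by convexity. By Eq. (10), Lemma 3, and the upper bound in Eq. (12),

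$$\mathsf P(Y>x)\le N|\kappa(t_x)|+2\delta(t_x)\le C(1+x)^{1/6}e^{-x}+2(1+x)^{-p}.$$

4) *The lower tail.* By Lemma 3 and Eq. (12), there is a constant $u_0\geq1$ such that

$$N\kappa(\Psi(u_N-x))\ge c(1+x)^{-1/6}e^x\ge ce^{x/2}\qquad\text{for }0\le x\le u_N-u_0.$$

By Eq. (11), $(\Psi(u_N)-2n)/u_N=(\frac32+o(1))\Psi'(u_N)$. Concavity then gives $\Psi(u_N-x)\ge\Psi(u_N)-2x\Psi'(u_N)$. Thus, in the same range of $x$,

$$\mathsf P(Y\le-2x)\le2\exp(-ce^{x/2}).$$

At $x=u_N-u_0$ this bound is at most $e^{-N^c}$, while $Y\ge-N^2$ always holds. Hence the lower tail also has bounded moments. ∎

**Corollary 1.** *For Ring AllReduce with homogeneous workers, the variable $\mathcal G_N$ defined by Eq. (1) converges to the standard Gumbel distribution, together with all moments. In particular, $\mathbb E[\mathcal G_N]$ converges to Euler's constant, and*

$$\operatorname{Var}(T_{\rm RAR})=(1+o(1))\,\frac{2\pi^2}3\Big(\frac N{\log N}\Big)^{2/3}.$$

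*Proof.* For $m=2(N-1)$, we have $\alpha_N=(2+o(1))(N/\log N)^{1/3}$ and

$$3u_N=\log N+\tfrac12\log\log N-\tfrac32\log(8\pi)+o(1).$$

Also, $\beta_N=4N+N^{1/3}(3u_N)^{2/3}+O(1)$. Expanding the power $2/3$ gives Eq. (1). ∎

The corollary also determines the utilization over the entire operation. The fraction of worker time that is spent on work is $\sum_{i,r}S_{i,r}/(NT_{\rm RAR})$. In probability, it equals $\frac12-(\frac18+o(1))(\log N/N)^{2/3}$, whereas the steady-state value in [2] is $\frac12+O(1/N)$.

## V. The Wind-Down Phase and Stragglers

In this section $m=2(N-1)$, and $S_{i,r}$ denotes the homogeneous delays.

### A. Representation by Paths

Call $(i,r)$ the site in column $i$ at level $r$. A *path* is a sequence of sites at consecutive levels. In each step it either remains in its column or *moves* to the next column. Its *weight* is the sum of the delays at its sites. By Eq. (3), $\tau_{i,r}$ is the largest weight of a path from level $1$ to $(i,r)$.

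Consider a path with $\ell\le m$ sites and $p-1$ moves. Put $q=\ell+1-p$, and call $d=(p-q)/2$ its *drift*. The paths with the same endpoints are the up-right paths of a $p\times q$ rectangle. Let $G$ be their largest weight.

The rectangle has at most $\min\{p,q\}<N$ sites per level. Its delays are therefore independent in spite of the periodicity, and $G$ is an ordinary planar last passage time. Put $H(p,q)=(\sqrt p+\sqrt q)^2$, so that

$$2\ell-4d^2/\ell\le H(p,q)\le2\ell+2-d^2/\ell.$$

Let $\hat\tau_r$ be the analogue of $\tau_{0,r}$ when the delays in all columns $i\in\mathbb Z$ are independent. We use two known estimates.

**(A)** If $1/100\le p/q\le100$ and $x\ge1$, then $\mathsf P(|G-H(p,q)|>x\ell^{1/3})\le Ce^{-cx}$. This follows from [17] and [18]; see also [9, Lemma 2.1].

**(B)** If $r\to\infty$ and $x\to\infty$ with $x\le\log r$, then

$$\log\mathsf P(\hat\tau_r\le2r-2xr^{1/3})=-(1+o(1))\,x^3/6 .$$

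This is the line-to-point case of [15, Theorem 1.6(ii)] for odd $r$. It extends to even $r$ because $\hat\tau_r$ is stochastically increasing in $r$.

**Lemma 4.** *Let $\Delta=2N^{1/3}\log^2N$. For large $N$, there is an event $\Omega$ of probability at least $1-N^{-10}$ on which the following hold for all pairs of endpoints and all intervals $I\subset\{1,\dots,m\}$.*

*(a) $G\le2\ell-d^2/\ell+\Delta$.*

*(b) $|G-H(p,q)|\le\ell^{1/3}\log^2N$ if $1/100\le p/q\le100$. In particular, $G\ge2\ell-\Delta$ if $|d|\le1/2$.*

*(c) $\big|\sum_{r\in I}(S_{0,r}-1)\big|\le|I|^{1/2}\log^2N$.*

*The same is true for independent columns, if the endpoints are restricted to the columns $|i|\le2N$.*

*Proof.* Up to periodicity, there are polynomially many pairs and intervals. It suffices to show that each bound fails with probability at most $Ce^{-c\log^2N}$.

For (b) this is (A), and for (c) it is Bernstein's inequality. Part (a) follows from (b) if $1/100\le p/q\le100$. If $p>100q$, then $G$ is stochastically dominated by the last passage time of a $p\times\lceil p/100\rceil$ rectangle. We apply (A) to that rectangle, for which $H\le\frac32p\le2\ell-d^2/\ell$. The case $q>100p$ is symmetric. ∎

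### B. Start of the Wind-Down Phase

**Proposition 5** (First Worker to Finish). *For Ring AllReduce with homogeneous workers, Eq. (2) holds.*

*Proof.* Put $y=(32N\log N)^{1/3}$ and fix $0<\eta<1$.

1) *Localization.* Let $W=N^{2/3}\log^2N$. The *tube* of $(i,r)$ consists of the sites $(j,k)$ with $1\le k\le r$ and $|i-j-(r-k)/2|\le W$. Let $R_{i,r}$ be the largest weight of a path from level $1$ to $(i,r)$ inside this tube.

A path that leaves the tube has a final segment with $|d|>W$. On $\Omega$, its weight is at most

$$2r+2\Delta-W^2/(2N)<2r-\Delta,$$

whereas $\tau_{i,r}\ge2r-\Delta$. Thus $\tau_{i,r}=R_{i,r}$ on $\Omega$. The same argument applies to $\hat\tau_r$.

The tube has fewer than $N$ sites per level, so $R_{i,r}$ has the same law for periodic and for independent columns. Now (B) shows that, for $r/N\to2$ and fixed $\vartheta\in(0,2]$,

$$\mathsf P\big(\tau_{i,r}\le2r-(\vartheta+o(1))y\big)=N^{-\vartheta^3/3+o(1)},\tag{13}$$

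and the same holds for $R_{i,r}$.

2) *Some worker finishes early.* There are $\lfloor N/(2W+2)\rfloor=N^{1/3-o(1)}$ workers whose tubes at $r=m$ are disjoint on the ring. Their variables $R_{i,m}$ are independent. By Eq. (13) with $\vartheta=1-\eta$, with probability tending to one at least one of them is at most $2m-(1-\eta)y$. On $\Omega$, the same bound then holds for $T_{\text{wind-down}}$.

3) *No worker finishes much earlier.* Let $k=\lfloor N^{1-\eta}\rfloor$ and $w=\lfloor k^{2/3}\rfloor$. For each $1\le i\le N$, choose a multiple $j$ of $w$ with $|i-j-(k-1)/2|\le w$. Only $O(N^{(1+2\eta)/3})$ values of $j$ occur. Apply Lemma 4(b) to the paths from $(j,m-k+1)$ to $(i,m)$. On $\Omega$,

$$\tau_{i,m}\ge\tau_{j,m-k}+2k-4w^2/k-k^{1/3}\log^2N=\tau_{j,m-k}+2k-o(y).$$

By Eq. (13) and a union bound over $j$,

$$\mathsf P\big(T_{\text{wind-down}}\le2m-(1+\eta)y\big)\le N^{(1+2\eta)/3-(1+\eta)^3/3+o(1)}+N^{-10}\longrightarrow0.$$

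Since $2m=4N-4$ and $\eta$ is arbitrary, Eq. (2) follows. ∎

### C. A Single Straggler

We now let one worker have rate $1/\gamma$, for a slowdown factor $\gamma>1$, and denote the completion time by $T^{(\gamma)}_{\rm RAR}$. We realize this system by multiplying the delays in the columns $i\equiv0\pmod N$ by $\gamma$.

**Proposition 6** (Threshold for the Slowdown Factor). *Consider Ring AllReduce with $N-1$ workers of rate one and one worker of rate $1/\gamma$, where $\gamma>1$ is fixed. As $N\to\infty$, the following limits hold in distribution.*

*(a) If $\gamma<2$, the variable $\mathcal G_N$ defined by Eq. (1), with $T^{(\gamma)}_{\rm RAR}$ in place of $T_{\rm RAR}$, converges to the standard Gumbel distribution.*

*(b) If $\gamma=2$, then $(T^{(\gamma)}_{\rm RAR}-2m)/(2\sqrt m)$ converges to $\max_{0\le u\le1}|B_u|$, where $B$ is a standard Brownian motion.*

*(c) If $\gamma>2$, then $(T^{(\gamma)}_{\rm RAR}-\gamma m)/(\gamma\sqrt m)$ converges to a standard normal distribution.*

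*Proof.* We work on $\Omega$, and constants may depend on $\gamma$. Put $X(I)=\sum_{r\in I}S_{0,r}$.

A *stay* of a path is a maximal interval of levels that it spends in a straggler column. A path from level $1$ to level $m$ has fewer than $2N$ moves, so it has at most two stays. The rest of the path consists of at most three pieces. Their weights are unaffected by the straggler and obey Lemma 4(a).

1) *The case $\gamma>2$.* By Lemma 4(c), $2|I|\le\gamma X(I)+C\log^4N$ for every interval $I$. Applying this to the pieces outside the stays shows that every path has weight at most $\gamma X([1,m])+O(\Delta)$. The path that remains in column $0$ has weight $\gamma X([1,m])$. Since $\Delta=o(\sqrt m)$, part (c) follows from the central limit theorem.

2) *The case $\gamma=2$.* Let $D=\max_I2(X(I)-|I|)$, where the empty interval is allowed. Take a maximizing interval in column $0$, and extend it on both sides by optimal pieces with $|d|\le1/2$. Lemma 4(b) gives $T^{(2)}_{\rm RAR}\ge2m+D-2\Delta$. Conversely, a path with at most one stay has weight at most $2m+D+2\Delta$.

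Suppose a path has two stays, of total length $k\ge2$. The piece between them has $N-2$ moves and at most $m-k$ sites. Its drift is therefore at least $(k-1)/2\ge k/4$. The weight of the path is at most

$$2m+3\Delta+4\sqrt k\log^2N-\frac{k^2}{32N}\ \le\ 2m+CN^{1/3}\log^3N.$$

Thus $T^{(2)}_{\rm RAR}=2m+D+o(\sqrt m)$. By Donsker's theorem, $D/(2\sqrt m)$ converges to $\max_{0\le u\le v\le1}(B_v-B_u)$. By Lévy's theorem, this has the law of $\max_{0\le u\le1}|B_u|$.

3) *The case $\gamma<2$.* Let $\Gamma$ be a path that attains $T^{(\gamma)}_{\rm RAR}$. Its weight is at least $T_{\rm RAR}\ge2m-\Delta$. A stay of length $k$ contributes at most $\gamma k+2\sqrt k\log^2N$. Comparison with Lemma 4(a) shows that each stay has length $O(\Delta)$. Hence $\Gamma$ has weight at least $2m-O(\Delta)$ also under the homogeneous delays. Using Lemma 4(a) again, every segment of $\Gamma$ satisfies $d^2/\ell=O(\Delta)$.

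Fix a stay, of length $k$, and a segment of $\Gamma$ with $K=\lfloor N^{1/2}\rfloor$ sites directly before or after it. This segment meets no straggler column. Its drift is $o(K)$, so its $p\times q$ rectangle has $p/q\to1$.

The segment and the stay together span a $(p+1)\times(q+k-1)$ rectangle. They form an optimal path between their endpoints, so their weight is at least the homogeneous last passage time of that rectangle. Lemma 4(b) and (c) give

$$H(p+1,q+k-1)-H(p,q)\le\gamma k+2\sqrt k\log^2N+CK^{1/3}\log^2N.$$

Since $k=o(K)$, both partial derivatives of $H$ are $2+o(1)$ in the relevant range. The left side is therefore $(2+o(1))k$. As $\gamma<2$, we obtain $k=O(N^{1/6}\log^2N)$. Consequently,

$$0\le T^{(\gamma)}_{\rm RAR}-T_{\rm RAR}\le(\gamma-1)\sum_{\text{stays }I}X(I)=O(N^{1/6}\log^2N).$$

This is negligible on the scale $(N/\log N)^{1/3}$, and part (a) follows from Corollary 1. ∎

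## VI. Conclusions

We derived the distribution of the completion time of Ring AllReduce under independent exponential delays, for any number of workers and arbitrary rates. For homogeneous workers, the formula gave an approximation with an explicit error bound and a Gumbel limit with explicit constants. The completion time exceeds the steady-state estimate of [2] by about $N^{1/3}(\log N)^{2/3}$, and the first worker finishes about $(32N\log N)^{1/3}$ before that estimate. A single straggler with a fixed slowdown factor changes the limit law exactly when the factor is at least two.

The results for homogeneous workers carry over to the shifted-exponential delays of [2], for which all firing times are affine functions of those studied here. Other delay distributions are not covered. For the start of the wind-down phase we obtained only the leading correction, and its limit distribution remains open.

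## References

[1] P. Patarasuk and X. Yuan, "Bandwidth optimal all-reduce algorithms for clusters of workstations," *J. Parallel Distrib. Comput.*, vol. 69, pp. 117–124, 2009.

[2] F. Fazel, A. Burchard, and J. Liebeherr, "Performance analysis of distributed training with Ring AllReduce," arXiv:2611.39177, 2026.

[3] G. M. Schütz, "Exact solution of the master equation for the asymmetric exclusion process," *J. Stat. Phys.*, vol. 88, pp. 427–445, 1997.

[4] V. B. Priezzhev, "Exact nonstationary probabilities in the asymmetric exclusion process on a ring," *Phys. Rev. Lett.*, vol. 91, 050601, 2003.

[5] J. Baik and Z. Liu, "Fluctuations of TASEP on a ring in relaxation time scale," arXiv:1605.07102, 2016.

[6] A. Rákos and G. M. Schütz, "Bethe ansatz and current distribution for the TASEP with particle-dependent hopping rates," arXiv:cond-mat/0506525, 2005.

[7] V. S. Poghosyan and V. B. Priezzhev, "Determinant solution for the TASEP with particle-dependent hopping probabilities on a ring," arXiv:cond-mat/0607751, 2006.

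[8] K. Johansson, "A multi-dimensional Markov chain and the Meixner ensemble," *Ark. Mat.*, vol. 48, pp. 79–95, 2010.

[9] J. Baik and Z. Liu, "TASEP on a ring in sub-relaxation time scale," *J. Stat. Phys.*, vol. 165, pp. 1051–1085, 2016.

[10] F. Pu, "Ergodicity, CLT and asymptotic maximum of the Airy$_1$ process," arXiv:2311.11217, 2023.

[11] R. Basu and S. Bhattacharjee, "Limit theorems for extrema of Airy processes," arXiv:2406.11826, 2024.

[12] P. L. Ferrari and M. Liu, "Exact decay of the persistence probability in the Airy$_1$ process," arXiv:2402.10661, 2024.

[13] S. Prolhac, "Comment on the paper 'Exact decay of the persistence probability in the Airy$_1$ process' by Ferrari and Liu," arXiv:2412.09660, 2024.

[14] L. Chen and F. Pu, "Gumbel fluctuations of the maximum of the Airy$_1$ process," arXiv:2611.23658, 2026.

[15] J. Baslingker, R. Basu, S. Bhattacharjee, and M. Krishnapur, "Optimal tail estimates in $\beta$-ensembles and applications to last passage percolation," arXiv:2405.12215, 2024.

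[16] A. Borodin, P. L. Ferrari, and T. Sasamoto, "Two speed TASEP," arXiv:0904.4655, 2009.

[17] K. Johansson, "Shape fluctuations and random matrices," *Commun. Math. Phys.*, vol. 209, pp. 437–476, 2000.

[18] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, vol. 15, pp. 1319–1343, 2010.
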